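# A Zero–One Law for Shape-Constrained Maximum Likelihood Estimators of Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which scale-free convex shape constraints make maximum likelihood work. The densities live on $[0,1]^d$ and are bounded by an arbitrary cap $\beta>1$. Their logarithms lie in a convex cone of continuous functions that contains the constants and is invariant under translations and dilations. Monotonicity, log-concavity, total positivity, and their combinations are examples. We prove that only two behaviors occur. Either the supremum of the likelihood is almost surely $\beta^n$ for every sample size $n$, or the cone satisfies a weak Harnack inequality. In the second case, near-maximizers of the likelihood are strongly consistent under arbitrary further side conditions satisfied by the actual density, and they hypo-converge in the interior of the cube. Moreover, uniformly over actual densities in the model with fixed positive lower and upper bounds, the squared Hellinger error is at most of order $n^{-2/3}$ for $d=1$ and $n^{-1/d}$ for $d\ge2$, up to logarithms. These are the minimax rates for monotone densities. Thus, among all such constraints that have any effect on the likelihood, monotonicity is the hardest.

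**Keywords:** shape-constrained estimation, maximum likelihood, consistency, rates of convergence, hypo-convergence, Harnack inequality.

## 1 Introduction

Qualitative knowledge about a density is valuable because it can replace a smoothing parameter. Some knowledge serves this purpose and some does not. Maximum likelihood succeeds under monotonicity [11] and log-concavity [3, 5], while under total positivity alone the likelihood is unbounded [17]. A modeler who combines such conditions, or invents new ones, needs to know which outcome to expect and how much data will be required.

Royset and Wets [18] propose a framework for arbitrary combinations of constraints. They view densities as upper semicontinuous functions and obtain consistency in the sense of hypo-convergence, which also controls modes. Their theorem asks the user to verify integral bounds and to show that the densities under consideration form a closed set. It does not say which constraints yield consistency, and it gives no rates. In this article, we answer both questions for every constraint that is a convex cone of continuous log-densities and refers to no particular location or scale. As in the examples of [18], we impose an upper bound on the density. It may be arbitrarily large and enters the rate only through its logarithm.

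The first challenge is that such a cone comes with no usable description. It need not be given by differential inequalities, and nothing is assumed about the smoothness or level sets of its members. We start from a minimal statistical hypothesis: for a single sample size, with positive probability, the model cannot approach the cap at all observations simultaneously. We show that this forces an inequality of the kind known for elliptic equations as a weak Harnack inequality [10].

The second challenge is that this inequality involves several points at a time, and therefore seems to permit isolated spikes. We exclude them by an induction over the dimension of the subspace along which a spike extends. A duality argument then shows that every member of the cone has essentially one derivative in $L_1$. This is the regularity of monotone functions, and it explains why their rate is universal.

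Earlier rates are tied to particular shapes. For log-concave densities they are known up to logarithms in every dimension [14, 15], with adaptation studied in [7]. These rates are faster than ours, which must cover every shape. For bounded multivariate monotone densities, [8] obtains the squared Hellinger rate $n^{-1/(2(d-1))}$ when $d\ge3$. The rate $n^{-1/d}$ is established for isotonic regression in [12], and the univariate minimax theory is in [1]. General rate theorems such as [2] take an entropy bound as input. General criteria for consistency and uniform laws of large numbers appear in [16, 20, 23]. The closest in spirit is that of Talagrand [20], which excludes almost sure shattering on every set of positive measure and at every margin. Here a single finite-sample condition suffices, and it also delivers a rate.

In summary, Theorem 3.7 shows that the following properties of a cone are equivalent: it has some effect on the likelihood; it satisfies the Harnack inequality; the estimator hypo-converges at the uniform density; the estimator is consistent under all correct side conditions; and it attains the monotone rate, up to logarithms, at actual densities in the model that are bounded away from zero. We also describe the cluster points under misspecification. We work on a cube throughout and do not optimize logarithmic factors.

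Section 2 sets up the problem. Section 3 develops the inequalities and the main results. Section 4 treats examples and shows that the rate is sharp. The appendix contains the proofs concerning upper bounds on rates.

## 2 Framework

Let $S=[0,1]^d$. We write $|A|$ for Lebesgue measure, $B(x,r)$ for a closed Euclidean ball, and $B_r=B(0,r)$. Cubes are axis-parallel with positive volume, and $\lambda Q$ is the cube concentric with $Q$ with $\lambda$ times its side. Constants $C,c>0$ may change from line to line. Unless otherwise stated, they depend only on the cone under consideration.

### 2.1 Shape Cones

**2.1 Definition** (shape cone). A *shape cone* is a convex cone $K$ of continuous functions $\mathbb R^d\to\mathbb R$ that contains all constants and contains $\varphi(a\,\cdot+b)$ whenever $\varphi\in K$, $a>0$, and $b\in\mathbb R^d$.

Intersections of shape cones are shape cones. So is the closure $\bar K$ of $K$ under locally uniform convergence. By approximation with finite sums, $\bar K$ contains $\int\varphi(a\,\cdot+b)\,d\mu(a,b)$ for every $\varphi\in\bar K$ and every finite positive measure $\mu$ with compact support in $(0,\infty)\times\mathbb R^d$. Set
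$$K^-=\{\psi\in\bar K:\psi\le0\text{ on }S\},\qquad s_x(\psi)=\sum_{j=1}^k|\psi(x^j)|\quad\text{for }x=(x^1,\dots,x^k)\in S^k.$$
On $S$, every member of $K^-$ is a uniform limit of members of $K\cap K^-$.

**2.2 Definition** (degenerate and regular cones). A tuple $x\in S^k$ is *free* if
$$\inf_{\psi\in K^-}\Big\{s_x(\psi)+\int_Se^{\psi}\Big\}=0.$$
The cone $K$ is *degenerate* if, for every $k$, almost every $x\in S^k$ is free. It is *regular* if there are $k\in\mathbb N$, a cube $D\subset S$, a closed set $G\subset S^k$ with $|G|>0$, and $C_H\ge2$ such that
$$\int_D|\psi|\le C_H\,s_x(\psi)\qquad\text{for all }x\in G,\ \psi\in K^-.\tag{1}$$

We call (1) a *weak Harnack inequality*. Suppose that a cube $Q$ is the image of $S$ under $y\mapsto ay+b$, and let $D_Q$ and $G_Q$ be the corresponding images of $D$ and $G$. By invariance, (1) gives
$$\int_{D_Q}|\psi|\le C_H|Q|\,s_x(\psi)\qquad\text{for }x\in G_Q\text{ and }\psi\in\bar K\text{ with }\psi\le0\text{ on }Q.\tag{2}$$

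### 2.2 Estimators

Let $X^1,X^2,\dots$ be independent with law $P$ and density $f^0$ on $S$. Let $P_n$ be the empirical measure, and write $P_ng$ and $Pg$ for integrals. For $\beta>1$, define
$$F_\beta=\Big\{f=e^\varphi|_S:\ \varphi\in K,\ \int_Sf=1,\ f\le\beta\Big\}.$$
Further side conditions are represented by an arbitrary nonempty set $F\subset F_\beta$, which need not be convex or closed. *Estimators over $F$* are sequences satisfying
$$\hat f^n\in F,\qquad P_n\log\hat f^n\ge\sup_{f\in F}P_n\log f-\varepsilon^n,\qquad \varepsilon^n\to0.$$
The tolerances may depend on the sample, and estimators exist whenever they are positive.

We use $h^2(f,g)=\int_S(\sqrt f-\sqrt g)^2$ and $d^{\rm KL}(f^0\|f)=P\log(f^0/f)$. Functions $f^n$ *hypo-converge* to $f$ on an open set $O$ if, for every $x\in O$, we have $\limsup f^n(x^n)\le f(x)$ for all $x^n\to x$, and $f^n(x^n)\to f(x)$ for some $x^n\to x$.

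**2.3 Proposition** (failure for degenerate cones). *If $K$ is degenerate, then for every $f^0$ and $\beta>1$, almost surely,*
$$\sup_{f\in F_\beta}\prod_{j=1}^nf(X^j)=\beta^n\quad\text{for all }n.\tag{3}$$
*Whenever (3) holds almost surely, all estimators over $F_\beta$ almost surely satisfy $\sup_{O\cap S}\hat f^n\to\beta$ for every open set $O$ with $P(O)>0$.*

**Proof.** The sample $x=(X^1,\dots,X^n)$ is almost surely free. For $\varepsilon<1/\beta$, take $\psi\in K\cap K^-$ with $s_x(\psi)<\varepsilon$ and $\int_Se^\psi<\varepsilon$. By continuity, $f=\beta e^{t\psi}$ integrates to one for some $t\in(0,1)$. Its likelihood is at least $\beta^ne^{-\varepsilon}$, which proves (3).

If (3) holds, then $P_n\log(\beta/\hat f^n)\to0$. The integrand is nonnegative and $\liminf P_n(O)\ge P(O)$, so the second claim follows. □

## 3 Strong Consistency and Rates

We use twice the following form of the minimax theorem [6]. Let $L(q,\psi)$ be affine in each argument on a product of convex sets. Suppose that the set of $q$'s is compact and $L$ is continuous in $q$. If for each $\psi$ some $q$ satisfies $L(q,\psi)\le0$, then a single $q$ does so for all $\psi$.

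### 3.1 A Harnack Inequality

**3.1 Proposition** (dichotomy). *Every shape cone is either degenerate or regular, and not both.*

**Proof.** Under (1), $\int_Se^\psi\ge|D|-C_Hs_x(\psi)$ for $x\in G$, so no tuple in $G$ is free.

For the converse, fix a tuple $x\in S^k$ that is not free. We show that the inequality in (1) holds at $x$ for some rational cube $D$ and some integer $C_H$. For given $D$ and $C_H$, the set of tuples at which it holds is closed. If $K$ is not degenerate, one of these countably many sets therefore has positive measure, as required. Constants in this proof may depend on $x$.

*Step 1.* Let $4c_0>0$ be the infimum in Definition 2.2. For $\psi\in K^-$ and $s>s_x(\psi)$, we have $\int_Se^{2c_0\psi/s}\ge2c_0$. Hence the integrand is at least $c_0$ on a set of measure at least $c_0$. Letting $s\downarrow s_x(\psi)$, we find a constant $C_0$ such that
$$\big|\{y\in S:|\psi(y)|\le C_0s_x(\psi)\}\big|\ge c_0\qquad\text{for all }\psi\in K^-.\tag{4}$$

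*Step 2.* We claim that there are $\eta,C_1>0$ with the following property. If $Q$ is a cube, $\psi\in\bar K$ is nonpositive on $3Q$, and $|\psi|\le t$ outside a fraction $\eta$ of $3Q$, then $\int_Q|\psi|\le C_1t|Q|$.

By invariance, take $Q=S$, so that $3Q=[-1,2]^d$. Set $\eta=c_0/(2k3^d)$ and
$$T=\{\tau\in[-1,1]^d:|\psi(x^j+\tau)|\le t\text{ for all }j\}.$$
Then $|[-1,1]^d\setminus T|\le c_0/2$. The function $\bar\psi=\int_T\psi(\cdot+\tau)\,d\tau$ belongs to $K^-$, and $s_x(\bar\psi)\le k2^dt$. By (4), $|\bar\psi|\le C_0k2^dt$ on a set $Y\subset S$ with $|Y|\ge c_0$. For $z\in S$, the set $z-Y$ lies in $[-1,1]^d$, so $|T\cap(z-Y)|\ge c_0/2$. The claim now follows from
$$C_0k2^dt\ \ge\ \int_Y|\bar\psi|\ =\ \int|\psi(z)|\,|T\cap(z-Y)|\,dz\ \ge\ \frac{c_0}2\int_S|\psi|.$$

*Step 3.* The set of $q\in L_\infty(S)$ with $0\le q\le1$ and $\int q\ge c_0$ is convex and weak\* compact. The expression $\int_Sq|\psi|-C_0s_x(\psi)$ is affine in $q$ and in $\psi\in K^-$. For each $\psi$, the indicator of the set in (4) makes it nonpositive. The minimax theorem gives one $q$ such that
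$$\int_Sq|\psi|\le C_0s_x(\psi)\qquad\text{for all }\psi\in K^-.$$
The set $\{q\ge c_0/2\}$ has positive measure. By Lebesgue's density theorem, it covers all but a fraction $\eta/2$ of $3D$ for some rational cube $D$ with $3D\subset S$. By Markov's inequality, $|\psi|\le Cs_x(\psi)$ outside a fraction $\eta$ of $3D$, with $C$ independent of $\psi$. Step 2 completes the proof. □

### 3.2 Regularity

We next derive two local estimates from (1). The first step is to show that a function cannot be large only near a hyperplane. The iteration at the end of the proof is a standard device from [9].

**3.2 Lemma** (hyperplanes are removable). *Let $K$ be regular, $\Pi$ an affine hyperplane, and $\Phi\in\bar K$. If $\int_{B_1}|\Phi|\le L$ and $\Phi(y)\le L/\operatorname{dist}(y,\Pi)$ on $B_1\setminus\Pi$, then $\Phi(0)\le CL$.*

**Proof.** Let $R=\sqrt d$. Choose $\eta>0$ so that, for every unit vector $u$, the tuples $x\in S^k$ with $|u\cdot(x^i-x^j)|\le2\eta$ for some $i\ne j$ have measure at most $|G|/3$. For $\varphi\in\bar K$ and any affine hyperplane $\Pi'$ with unit normal $u$, set
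$$\ell=\int_{B_R}|\varphi|,\qquad M=\max_{B_R}\varphi^+,\qquad M'=\sup\{\varphi^+(y):y\in B_R,\ \operatorname{dist}(y,\Pi')>\eta\},$$
where an empty supremum is zero. The integral of $\sum_{i\ne j}|\varphi(x^i-x^j)|$ over $S^k$ is at most $k^2\ell$. Hence there is $x\in G$ at which this sum is at most $3k^2\ell/|G|$ and $|u\cdot(x^i-x^j)|>2\eta$ for all $i\ne j$.

Let $\Psi=\sum_j\varphi(\cdot-x^j)$. For $y\in S$, at most one of the points $y-x^j$ is within distance $\eta$ of $\Pi'$. Thus $\Psi\le M^*:=M+kM'$ on $S$. Applying (1) to $\Psi-M^*$ gives
$$|D|M^*-k\ell\ \le\ C_H\sum_j\big(M^*-\Psi(x^j)\big)\ \le\ C_Hk\big(M^*-\varphi(0)\big)+C\ell.$$
With $\theta=1-|D|/(kC_H)\in(0,1)$, this yields $\varphi(0)\le\theta M+C(M'+\ell)$.

Now take $\varphi(y)=\Phi(z+\delta y/R)$, where $z\in B_\rho$ and $\rho+\delta\le1$, and let $\Pi'$ be the preimage of $\Pi$. Then $M'+\ell\le C\delta^{-d}L$. Consequently, $N(\rho)=\max_{B_\rho}\Phi^+$ satisfies
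$$N(\rho)\le\theta N(\rho+\delta)+C\delta^{-d}L.$$
Choose $\tau\in(0,1)$ with $\tau^d>\theta$ and iterate from $\rho=0$ with steps $(1-\tau)\tau^i$, $i\ge0$. Since $N(1)<\infty$, we obtain $N(0)\le CL\sum_i(\theta\tau^{-d})^i$, and the series converges. □

**3.3 Proposition** (absence of spikes). *If $K$ is regular, then for all $\varphi\in\bar K$, $x\in\mathbb R^d$, $r>0$, and $a\in\mathbb R$,*
$$\varphi(x)-a\le Cr^{-d}\int_{B(x,r)}|\varphi-a|.\tag{5}$$

**Proof.** By invariance, assume that $x=0$, $r=1$, and $a=0$. Let $\ell=\int_{B_1}|\varphi|$ and $\rho_j=2^{j-d}$. We prove by downward induction on $j$ that
$$\int_{V\cap B_{\rho_j}}\varphi^+\le C\ell\qquad\text{for every linear subspace }V\text{ of dimension }j.$$
The integral is with respect to $j$-dimensional measure. The case $j=d$ is trivial, and $j=0$ gives (5).

Let $\dim V=j<d$ and $E=\{v\in V\cap B_{\rho_j}:\varphi(v)>0\}$. The function
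$$\Phi(y)=2\int_{1/2}^1\int_E\varphi(ty+v)\,dv\,dt$$
belongs to $\bar K$, and $\Phi(0)$ is the integral to be bounded. For $y\in B_{\rho_j}$, all points $ty+v$ lie in $B_{\rho_{j+1}}\subset B_1$. Fubini's theorem gives $\int_{B_{\rho_j}}|\Phi|\le C\ell$.

If also $y\notin V$, then $(t,v)\mapsto ty+v$ maps injectively into $V+\mathbb Ry$ with Jacobian $\operatorname{dist}(y,V)$. The induction hypothesis gives $\Phi(y)\le C\ell/\operatorname{dist}(y,V)$. For a hyperplane $\Pi\supset V$, this is at most $C\ell/\operatorname{dist}(y,\Pi)$. Lemma 3.2, applied to $\Phi(\rho_j\,\cdot)$, yields $\Phi(0)\le C\ell$. □

**3.4 Proposition** (one derivative in $L_1$). *If $K$ is regular, then for all $\varphi\in\bar K$ and $0<\|z\|\le1$,*
$$\int_{B_1}|\varphi(y+z)-\varphi(y)|\,dy\le C\|z\|\log\frac e{\|z\|}\int_{B_4}|\varphi|.\tag{6}$$

**Proof.** By (5), for each $\varphi\in\bar K$ there is $q\in L_\infty(B_1)$ with $|q|\le C$ and $\varphi(0)\le\int q\varphi$. By the minimax theorem, one $q$ works for all $\varphi$. The constants $\pm1$ show that $\int q=1$. Define $A_ru(y)=\int q(w)u(y+rw)\,dw$. Invariance gives $A_r\varphi\ge\varphi$ for all $r>0$.

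Let $\chi$ be a Lipschitz function with values in $[0,1]$ that equals one on $B_2$ and zero outside $B_3$. Set $u=\chi\varphi$ and $\ell=\int_{B_4}|\varphi|$. For $r\le1$,
$$A_ru-u=\chi\,(A_r\varphi-\varphi)+e_r,\qquad e_r(y)=\int q(w)\big(\chi(y+rw)-\chi(y)\big)\varphi(y+rw)\,dw.$$
Here $\|e_r\|_1\le Cr\ell$. The left-hand side has integral zero and the first term on the right is nonnegative. Hence
$$\|A_ru-u\|_1\le2\|e_r\|_1\le Cr\ell.$$

We finish with a Tauberian argument in the manner of [19]. The operator $A_r$ has Fourier multiplier $\kappa(r\xi)$, where $\kappa(\xi)=\int q(w)e^{i\xi\cdot w}dw$ is smooth and vanishes at infinity. Choose $R$ so that $|\kappa|\le1/2$ for $\|\xi\|\ge R$. Take a Littlewood–Paley decomposition $u=\sum_{i\ge-1}u_i$. Here $u_{-1}$ has spectrum in $B_{2R}$ and $\|u_{-1}\|_1\le C\ell$. For $i\ge0$, $\hat u_i(\xi)=a(2^{-i}\xi)\hat u(\xi)$, with $a$ smooth and supported in $\{R\le\|\xi\|\le4R\}$.

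The function $a/(\kappa-1)$ is smooth and compactly supported, so it is the Fourier transform of an integrable function. Therefore
$$\|u_i\|_1\le C\|A_{2^{-i}}u-u\|_1\le C2^{-i}\ell\qquad(i\ge0).$$
Bernstein's inequality for band-limited functions gives $\|u_i(\cdot+z)-u_i\|_1\le C\min\{1,2^i\|z\|\}\|u_i\|_1$. Summing over $i$ proves (6). □

### 3.3 Main Results

The first theorem makes no assumption on the actual density in part (i), and thus covers misspecification.

**3.5 Theorem** (strong consistency). *Let $K$ be regular, $\beta>1$, $\emptyset\ne F\subset F_\beta$, and let $f^0$ be any density on $S$. Almost surely, all estimators over $F$ have the following properties.*

*(i) Every subsequence has a further subsequence that converges in $L_1(P)$ to a function $g\ge0$ with $\int_Sg\le1$ and $P\log g\ge\sup_{f\in F}P\log f$.*

*(ii) If $\inf_{f\in F}d^{\rm KL}(f^0\|f)=0$, in particular if $f^0\in F$, then $\int_S|\hat f^n-f^0|\to0$. Moreover, $\hat f^n$ hypo-converges to $f^0$ on every open set $O\subset\operatorname{int}S$ on which $f^0$ is continuous and positive.*

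**Proof.** Let $\lambda=\sup_{f\in F}P\log f$, which is finite. We work on the almost sure event on which:

- $P_n\to P$ weakly;
- $P_n\log f\to P\log f$ for each $f$ in a fixed maximizing sequence for $\lambda$;
- $P_n^{\otimes k}(G_Q)\to P^{\otimes k}(G_Q)$ for every rational cube $Q\subset S$.

The last property is the strong law for U-statistics [13], since tuples with repeated indices contribute $O(1/n)$. On this event, $\liminf P_n\log\hat f^n\ge\lambda$. Write $\hat f^n=\beta e^{\psi^n}$ with $\psi^n\in K^-$. Then $P_n|\psi^n|$ is bounded.

Integrating (2) over $G_Q$ with respect to $P_n^{\otimes k}$ gives
$$P_n^{\otimes k}(G_Q)\int_{D_Q}|\psi^n|\le C_Hk\,P_n|\psi^n|.$$
Let $U$ be the union of the sets $\operatorname{int}D_Q$ over rational cubes $Q\subset S$ with $P^{\otimes k}(G_Q)>0$. Then $\psi^n$ is locally bounded in $L_1$ on $U$.

Suppose that $x\in\operatorname{int}S$ is a density point of $\{f^0>0\}$. A sufficiently small rational cube $Q$ with $x\in\operatorname{int}D_Q$ satisfies $|Q\cap\{f^0=0\}|<|Q||G|/k$, and hence $P^{\otimes k}(G_Q)>0$. It follows that $P(U)=1$ and that $U$ contains every set $O$ as in (ii).

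By (6) and the Kolmogorov–Riesz theorem, every subsequence has a further subsequence along which $\psi^n\to\psi$ locally in $L_1$ and almost everywhere on $U$. If $x\in U$ is a Lebesgue point of $\psi$ and $x^n\to x$, then (5) gives
$$\limsup_n\psi^n(x^n)-\psi(x)\le\lim_{r\downarrow0}Cr^{-d}\int_{B(x,2r)}|\psi-\psi(x)|=0.\tag{7}$$
Realize $P_n\to P$ by almost surely convergent random vectors. Since $\psi^n\le0$ on $S$, Fatou's lemma and (7) yield $\limsup P_n\psi^n\le P\psi$. Thus (i) holds with $g=\beta e^\psi$ on $U$ and $g=0$ elsewhere.

In case (ii), $\lambda=P\log f^0$. Then $P\log g\ge P\log f^0$ and $\int g\le1$ force $g=f^0$ almost everywhere. Dominated convergence gives $\int(f^0-\hat f^n)^+\to0$, which implies convergence in $L_1$. On $O$, we may take $\psi=\log(f^0/\beta)$, so (7) holds at every point. This is the first condition for hypo-convergence. The second follows from convergence in $L_1$ and continuity of $f^0$. Since the initial subsequence was arbitrary, these conclusions hold for the whole sequence. □

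For the rates, define
$$b_n=\begin{cases}n^{-2/3},&d=1,\\ n^{-1/d},&d\ge2,\end{cases}\qquad\qquad\gamma_n=b_n(\log n)^5.$$

**3.6 Theorem** (universal rate). *Let $K$ be regular and $\alpha\in(0,1)$. There is $C=C(K,\alpha)$ with the following property. Suppose that $n\ge2$, $\log f^0$ is the restriction of a member of $K$, and $\alpha\le f^0\le1/\alpha$ on $S$. Then, with probability at least $1-C/n^2$,*
$$h^2(f,f^0)\le4P_n\log\frac{f^0}f+C\gamma_n\log\beta\qquad\text{for all }\beta\ge2\text{ and }f\in F_\beta.\tag{8}$$
*In particular, if $f^0\in F\subset F_\beta$, every estimator over $F$ satisfies $h^2(\hat f^n,f^0)\le4\varepsilon^n+C\gamma_n\log\beta$ on this event.*

**Proof.** See the appendix. □

Caps below 2 are covered because $F_\beta$ increases with $\beta$. The cap may also grow polynomially in $n$ at the price of one more logarithm. Inequality (8) passes to pointwise limits of members of $F_\beta$, so it applies to discontinuous estimators that arise as such limits.

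**3.7 Theorem** (zero–one law). *For a shape cone $K$, the following are equivalent.*

*(a) For some $f^0$, $\beta>1$, and $n$, we have $\sup_{f\in F_\beta}\prod_{j=1}^nf(X^j)<\beta^n$ with positive probability.*

*(b) $K$ is regular.*

*(c) For uniform $f^0$ and some $\beta>1$, there almost surely exist estimators over $F_\beta$ that hypo-converge to $f^0$ on $\operatorname{int}S$.*

*(d) The conclusions of Theorem 3.5 hold for all $f^0$, $\beta$, and $F$.*

*(e) The conclusion of Theorem 3.6 holds for all $\alpha$.*

*These properties hold, in particular, if the likelihood without a cap is bounded with positive probability for some $f^0$ and $n$.*

**Proof.** Propositions 2.3 and 3.1 show that (a) implies (b). Theorems 3.5 and 3.6 show that (b) implies (d) and (e). Clearly, (d) implies (c).

Suppose that (a) fails, so that (3) holds. The second part of Proposition 2.3 then rules out (c). For uniform $f^0$ and $\beta=2$, the infimum over $f$ of the right-hand side of (8) is $(C\gamma_n-4)\log2$. This is negative for large $n$, which rules out (e).

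Finally, if the uncapped likelihood is bounded with positive probability, then (a) holds for large $\beta$. □

### 3.4 Plug-In Estimators of Modes

As emphasized in [18], hypo-convergence carries over to modes. In the present setting it can also be quantified.

**3.8 Theorem** (modes and hypographs).

*(i) In the setting of Theorem 3.5(ii), let $Q\subset O$ be a closed cube. Almost surely, $\max_Q\hat f^n\to\max_Qf^0$, and every cluster point of maximizers of $\hat f^n$ on $Q$ maximizes $f^0$ on $Q$.*

*(ii) In the setting of Theorem 3.6, let $\beta\ge2$, let $f^0\in F\subset F_\beta$ be Lipschitz continuous, and suppose that $u=(\varepsilon^n+\gamma_n\log\beta)^{1/(d+2)}\le1$. With probability at least $1-C/n^2$,*
$$\hat f^n(x)\le f^0(x)+Cu\qquad\text{and}\qquad\max_{B(x,u)}\hat f^n\ge f^0(x)-Cu$$
*for all $x\in S$ at distance at least $Cu$ from $\partial S$. Here $C$ also depends on $\alpha$ and the Lipschitz modulus.*

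**Proof.** For (i), the second condition for hypo-convergence, applied at interior points of $Q$, gives $\liminf\max_Q\hat f^n\ge\max_Qf^0$. The first condition, applied along convergent subsequences of maximizers, gives the remaining claims. Part (ii) is proved in the appendix. □

## 4 Applications

To apply the results, it suffices to find one set of tuples of positive measure that satisfies (1). Every shape cone contained in a regular one is regular.

### 4.1 Monotonicity

Let $\Gamma\subset\mathbb R^d$ be a closed convex cone and $K=\{\varphi\in C^1:\nabla\varphi\in\Gamma\text{ everywhere}\}$. Then $K$ is regular exactly when $\Gamma$ contains no line.

If $\Gamma$ contains no line, its dual cone has nonempty interior. Choose small cubes $G,D\subset S$ with $D-G$ inside the dual cone. Then $\psi(x)\le\psi(y)\le0$ for $x\in G$, $y\in D$, and $\psi\in K^-$, which gives (1) with $k=1$. If $\Gamma$ contains the line spanned by $u$, then $K$ contains $y\mapsto g(u\cdot y)$ for every smooth $g$, and every tuple is free.

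The first argument also applies to all continuous functions that are nonincreasing in each coordinate. This cone shows that the power of $n$ in Theorem 3.6 cannot be improved. The constructions below adapt those in [1, 12].

**4.1 Proposition** (sharpness). *Let $K$ be the cone of continuous, coordinatewise nonincreasing functions and $\alpha\in(0,1)$. There is $c>0$ such that, for large $n$, every density estimator $\tilde f^n$ has $\sup Eh^2(\tilde f^n,f^0)\ge cb_n$. The supremum is over the densities $f^0$ allowed in Theorem 3.6.*

**Proof.** Let $w\ne0$ be smooth and supported in $B_{1/d}$, with $\int w=0$, $|w|\le1$, and $|\partial_iw|\le1$. For a small constant $a>0$ and $\omega\in\{0,1\}^M$, define
$$f_\omega(x)=1+a\Big[g\Big(\frac{x_1+\dots+x_d-d/2}r\Big)+\sum_{j=1}^M\omega_jw\Big(\frac{x-z^j}r\Big)\Big],\qquad r=n^{-1/d},$$
when $d\ge2$. Here $g(t)=-\max\{-1,\min\{t,1\}\}$. The $M\asymp r^{1-d}$ points $z^j$ lie on the hyperplane $\sum_ix_i=d/2$, and the balls $B(z^j,r)$ are disjoint and contained in $S$.

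When $d=1$, use $f_\omega(x)=1+a[g(x-1/2)+r\sum_j\omega_jw((x-z^j)/r)]$, with $r=n^{-1/3}$ and $M\asymp1/r$ disjoint bumps in $S$.

In both cases the $f_\omega$ are admissible densities. Changing one $\omega_j$ alters only the corresponding bump and has squared Hellinger cost of order $1/n$. Assouad's lemma [22] gives the lower bound $cM/n\asymp b_n$. □

### 4.2 Log-Concavity and Log-Concave Conditionals

The concave functions form a regular cone: take $d+1$ points near the vertices of a simplex with $D$ in its interior.

A much weaker condition suffices in the plane. Let $K$ consist of the continuous functions that are concave in each of the two variables separately, so that both conditional densities are log-concave. We use the four-point configuration of Tartar [21]. After rescaling $S$, take $x^1,\dots,x^4$ near $(2,1)$, $(-1,2)$, $(-2,-1)$, and $(1,-2)$. The horizontal lines through $x^1,x^3$ and the vertical lines through $x^2,x^4$ bound a rectangle.

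Each corner of this rectangle lies strictly between another corner and some $x^j$ on an axis-parallel line. For $\psi\in K^-$, apply concavity at the corner where $|\psi|$ is largest. This shows that $|\psi|\le\max_j|\psi(x^j)|$ at all corners, and hence on the rectangle. Thus (1) holds, and the capped estimator has rate $n^{-1/2}$ up to logarithms under the assumptions of Theorem 3.6.

Concavity in only one of the variables defines a degenerate cone. The intersection of two degenerate cones can therefore be regular.

### 4.3 Subharmonic and Superharmonic Log-Densities

Continuous subharmonic functions, which include convex ones, form a regular cone. The mean value inequality gives (1) with $k=1$.

This example shows that hypo-convergence cannot be strengthened to pointwise convergence. Let $d=2$, let $f^0$ be uniform, and fix $z\in\operatorname{int}S$. Normalize the exponentials of $\max\{n^{-1}\log\|\cdot-z\|,-1\}$. Their average log-likelihoods tend to zero, and by (8) so does the supremum over $F_\beta$. They are therefore estimators over $F_\beta$ for large $n$, but their values at $z$ tend to $1/e$.

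For $d\ge2$, the superharmonic functions form a degenerate cone. If $N$ is the fundamental solution with $N(0)=+\infty$, the functions $\min\{0,-L+\varepsilon\sum_jN(\cdot-x^j)\}$ show that every tuple is free, on letting $\varepsilon\to0$ and then $L\to\infty$.

### 4.4 Total Positivity and the Limits of the Dichotomy

Total positivity of order two corresponds to supermodular log-densities. This cone contains every continuous function of $x_1$ and is therefore degenerate, in agreement with [17]. Combining it with any regular cone gives a regular cone.

The requirement that the constraint be a cone cannot be relaxed to convexity. Consider log-densities $\varphi+g$, with $\varphi$ concave and $g$ continuous with values in $[0,1]$. This set is convex and invariant under translations and dilations. Its likelihood is at most $e^n$ times the maximal log-concave likelihood, so property (a) of Theorem 3.7 holds. However, for $\beta\ge e$, narrow bumps at the observations give $\sup_fP_n\log f\ge1$ for all $n$. This is incompatible with hypo-convergence to the uniform density.

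## A Proofs

**Proof of Theorem 3.6.** Constants now depend on $K$ and $\alpha$, and we may assume that $n$ is large. Set $t=\log n$, and note that $b_n=\max\{n^{-2/(d+2)},n^{-1/d}\}$. We combine Section 3 with a dyadic decomposition of the empirical measure, as in [4].

*Step 1: the sample.* Let $r$ be a dyadic number with $r^d\asymp t/n$, and let $s_0$ be a dyadic number of order $n^{-1/(d+2)}$. Fix a lattice of cubes $Q$ of side $r$ such that the sets $D_Q$ tile $\mathbb R^d$. If $nr^d/t$ exceeds a large enough constant, the following hold with probability at least $1-C/n^2$.

(E1) Every dyadic cube $I\subset S$ of side $s\ge r$ satisfies $|P_n(I)-P(I)|\le\sigma_s|I|$, where $\sigma_s=C\sqrt{t/(ns^d)}$.

(E2) For every lattice cube $Q\subset S$, some $k$ distinct observations form a tuple in $G_Q$.

Indeed, there are $O(n)$ cubes to consider, and (E1) follows from Bernstein's inequality. For (E2), $Q$ contains at least $\alpha nr^d/2$ observations except with probability $e^{-cnr^d}$. Given their number, split them into disjoint $k$-tuples. These independently belong to $G_Q$ with probability at least $\alpha^{2k}|G|$.

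*Step 2: Whitney cubes.* Partition $\operatorname{int}S$ into the maximal half-open dyadic cubes $W$ with $(64d)W\subset S$. Let $\delta_W$ be the side of $W$, let $\delta(x)=\delta_W$ for $x\in W$, and let $W^*=(16d)W$. On $2W^*$, the distance to $\partial S$ is comparable to $\delta_W$. Hence the cubes $2W^*$ have bounded overlap, and at most $C\delta^{1-d}$ of the cubes $W$ have side $\delta$.

Fix $W$ with $\delta_W\ge r$. For $\psi\in K^-$, sum (2) over the lattice cubes $Q$ for which $D_Q$ meets $W^*$. By (E2),
$$\int_{W^*}|\psi|\le Ct\,P_n\big(|\psi|1_{2W^*}\big).\tag{9}$$

Let $\varphi_I$ be the average of $\varphi$ on $I$, and let $E_s$ denote averaging over dyadic cubes of side $s$. We have
$$\int_{3I}|\varphi-\varphi_I|\le s^{-d}\int_{[-2s,2s]^d}\int_I|\varphi(y+z)-\varphi(y)|\,dy\,dz$$
for a cube $I$ of side $s$. Apply (6), rescaled to the ball of radius $2\sqrt d\,\delta_W$ concentric with $W$. For $\varphi\in\bar K$ and dyadic $s\in[r,\delta_W]$, this gives
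$$\sum_{I\subset W,\ \text{side }s}\int_{3I}|\varphi-\varphi_I|\le Ct\,\frac s{\delta_W}\int_{W^*}|\varphi|.\tag{10}$$

*Step 3: fine scales.* Let $s_W=\min\{\delta_W,s_0\}$, and let $E$ be the operator that equals $E_{s_W}$ on $W$. Fix $\psi\in K^-$. On a dyadic cube $I$ of side $r$, (5) gives $\psi-\psi_I\le Cr^{-d}\int_{3I}|\psi-\psi_I|$, while (E1) gives $P_n(I)\le Cr^d$. Together with (10) and $f^0\le1/\alpha$, this yields
$$(P_n-P)\big((\psi-E_r\psi)1_W\big)\le Ct\,\frac r{\delta_W}\int_{W^*}|\psi|.$$
For dyadic $s$ with $r\le s<s_W$, (E1) and (10) yield
$$(P_n-P)\big((E_s\psi-E_{2s}\psi)1_W\big)\le Ct\,\frac{s\sigma_s}{\delta_W}\int_{W^*}|\psi|.$$
The quantity $s\sigma_s$ is monotone in $s$ and is at most $Ctb_n$ at both $s=r$ and $s=s_0$. There are $O(t)$ scales. Summing and using (9), we obtain
$$(P_n-P)\big((\psi-E\psi)1_W\big)\le\frac{C_2t^4b_n}{\delta_W}\,P_n\big(|\psi|1_{2W^*}\big).\tag{11}$$

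*Step 4: absorbing the error.* Let $\rho=C_3t^4b_n$, with $C_3\ge1$ to be chosen. Then $\rho\ge r$. Call $W$ *retained* if $\delta_W\ge2\rho$, and let $S'$ be the union of the retained cubes. Define $\chi=1-\rho/\delta_W$ on retained cubes and $\chi=0$ elsewhere. Then $\chi\ge1/2$ on $S'$ and $\int_S(1-\chi)\le C\rho t$. Moreover, with $C$ independent of $C_3$,
$$\sum_{W\text{ retained}}\frac{1_{2W^*}(x)}{\delta_W}\le C\min\Big\{\frac1{\delta(x)},\frac1\rho\Big\}\le\frac{C(1-\chi(x))}\rho.$$
Multiply (11) by the value of $\chi$ on $W$ and sum. For $C_3$ large enough, $(P_n-P)(\chi(\psi-E\psi))\le P_n((1-\chi)|\psi|)$. Since $|\psi|=-\psi$ on $S$, this rearranges to
$$P_n\psi\le P(\chi\psi)+(P_n-P)(\chi E\psi)\qquad\text{for all }\psi\in K^-.\tag{12}$$

*Step 5: the actual density.* Let $\varphi^0=\log f^0$ and $\zeta=\varphi^0-\chi E\varphi^0$. The function $\zeta$ is deterministic and bounded by a constant. By (10), $\int_S|\zeta|\le C(\rho t+t^2s_0)$. We have $\sqrt{s_0/n}\le b_n$ and $\rho t=C_3\gamma_n$. Bernstein's inequality therefore gives, outside a further event of probability $C/n^2$,
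$$|(P_n-P)\zeta|+P_n(1-\chi)\le C\gamma_n.$$

Let $\beta\ge2$, $f\in F_\beta$, $\psi=\log(f/\beta)$, and $v=\log(f/f^0)=\psi+\log\beta-\varphi^0$. Combine (12) with the identities
$$P_n\varphi^0=P\varphi^0+(P_n-P)(\chi E\varphi^0)+(P_n-P)\zeta,\qquad1=P\chi+(P_n-P)\chi+P_n(1-\chi).$$
The result is
$$P_nv\le P(\chi v)+(P_n-P)(\chi Ev)+C\gamma_n\log\beta.\tag{13}$$

*Step 6: coarse scales.* Let $H(v)=e^v-1-v$, so that $H(v)\ge c\min\{v^2,|v|\}$. For sufficiently small $\sigma$, we have $\sigma|v|\le(\alpha/4)H(v)+C\sigma^2$ for all real $v$. Since $n\rho^d\ge t^4$, the numbers $\sigma_{s_W}$ tend to zero uniformly over retained cubes. There are at most $Ct\rho^{1-d}$ such cubes, so
$$\sum_{W\text{ retained}}\sigma_{s_W}^2|W|\le\frac{Ct}{ns_0^d}+\frac{Ct^2\rho^{1-d}}n\le C\gamma_n.$$
By (E1), it follows that
$$(P_n-P)(\chi Ev)\le\sum_{W\text{ retained}}\sigma_{s_W}\int_W|v|\le\tfrac12P(\chi H(v))+C\gamma_n.$$
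Since $f$ and $f^0$ are densities, $P(\chi v)=-P(\chi H(v))+\int_S(1-\chi)(f^0-f)$. Substitution in (13) gives
$$\tfrac12P(\chi H(v))+\int_S(1-\chi)f\le-P_nv+C\gamma_n\log\beta.\tag{14}$$
Finally, $(\sqrt f-\sqrt{f^0})^2\le f^0H(v)\le2\chi f^0H(v)$ on $S'$. Outside $S'$, the same square is at most $(1-\chi)(f+f^0)$. Hence $h^2(f,f^0)$ is at most four times the left-hand side of (14), plus $C\gamma_n$. This proves (8). □

**Proof of Theorem 3.8(ii).** We retain the preceding notation, with $f=\hat f^n$. By (14), $\int_{S'}H(v)\le Cu^{d+2}$. Since $\rho\le Cu$, the ball $B(x,u)$ lies in $S'$ whenever $\operatorname{dist}(x,\partial S)\ge Cu$, for a large enough $C$.

The inequality $|v|\le u+CH(v)/u$ shows that the average of $|v|$ on this ball is at most $Cu$. Because $\varphi^0$ is Lipschitz continuous, the average of $|\log\hat f^n-\varphi^0(x)|$ is also at most $Cu$. Thus some point $y$ of the ball satisfies $\log\hat f^n(y)\ge\varphi^0(x)-Cu$. By (5), also $\log\hat f^n(x)\le\varphi^0(x)+Cu$. Exponentiating proves both claims. □
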